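\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Extended mean field games with absorption and common noise via excess wealth coordinates}
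\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study extended mean field games with common noise in which a scalar state is kept nonnegative, or is absorbed at zero, and must vanish at the terminal time. The players differ only in their initial positions. Each solves a linear-quadratic problem whose coefficients are adapted to the common noise and depend nonlinearly on the mean state and the mean control. We describe the population by its mean and its excess wealth curve, and show that in these coordinates the game has an order structure. Under Lipschitz and structural conditions, this gives existence, uniqueness and a comparison principle for strong equilibria, with no smallness or Lasry--Lions condition. An example shows that the additional condition used for uniqueness cannot be dropped. As the main application we solve the mean field liquidation game with market drop-out for bounded random coefficients, buyers and sellers, and any Lipschitz permanent impact that is nondecreasing in the selling rate. For linear impact and $N$ above an explicit threshold, the $N$-player game has a unique open-loop Nash equilibrium, within $O(1/N)$ of the mean field equilibrium for the empirical initial law.
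\end{abstract}

\textbf{MSC-classification}: 49N80; 91A16; 93E20; 49J40

\section{Introduction}

Mean field games (MFGs), which go back to Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, describe equilibria among many small players. In an extended MFG the players interact through their controls as well as their states. A standard example is portfolio liquidation, where aggregate selling depresses the price \cite{CL} and every position has to be closed by time $T$.

Fu, Graewe, Horst and Popier \cite{FGHP} solved the linear liquidation game with random coefficients. They need a weak interaction condition in general, and none when the coefficients are common to all players. Hua and Luo \cite{HL} consider deterministic coefficients that depend nonlinearly on the mean state and the mean control (see also \cite{LMWZ}). They replace weak interaction by sign conditions and use the penalization and decoupling field method of \cite{AFKP}. In both papers the weak interaction condition can be avoided for the same reason: the optimal control is affine in the player's own state, so the means solve a closed scalar system.

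In such equilibria a small seller may cross zero and buy back later. To exclude this, one requires the state to stay nonnegative or to be absorbed at zero. The optimal control is then no longer affine, and the mean depends on the whole distribution of positions. Graewe, Horst and Sircar \cite{GHS} solved a deterministic resource extraction game with absorption. The work closest to ours is that of Fu, Hager and Horst \cite{FHH}, who solved the liquidation game with absorption, or market drop-out, for deterministic coefficients and linear impact. They obtain uniqueness among equilibria whose aggregate rate is continuous and nonzero at $T$, and they also treat the $N$-player game and its convergence. Their method rests on an integral equation built from deterministic exit times. In the sequel \cite[Section 5]{FHH2}, on a related model, they leave stochastic parameters as an open problem.

In this paper we solve games with these constraints when the coefficients are random and common to all players, the interaction is nonlinear, and neither the horizon nor the interaction is small.
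\begin{itemize}
\item Theorem \ref{thm:S} concerns the constraint $X\ge0$. The model contains the coefficients of \cite{HL}, allows them to be random, and adds a permanent impact term. A strong equilibrium exists under assumption (H) below. Under the further assumption (U) it is unique, obeys a comparison principle, and is the limit of the penalized equilibria. Without (U) the constraint can create a continuum of equilibria.
\item Theorem \ref{thm:D} concerns market drop-out with buyers and sellers. For bounded random coefficients and Lipschitz impact with the natural signs, there is exactly one equilibrium. No regularity or sign condition is placed on the class of equilibria.
\item Theorem \ref{thm:N} concerns the $N$-player drop-out game with linear random impact. For $N$ above an explicit threshold it has a unique open-loop Nash equilibrium, at distance $O(1/N)$ from the mean field equilibrium for the empirical initial law.
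\end{itemize}

The proofs rest on a change of variables. Rank the players by $r\in(0,1)$, largest position first, and replace the profile $\bX(r)$ of their paths by
\[
\nu=\int_0^1\bX(s)\,ds,\qquad U(r)=\int_0^r\big(\bX(s)-\bX(r)\big)\,ds .
\]
The curve $U$ is the excess wealth transform from the theory of stochastic orders \cite[Section 3.C]{SS}. In these coordinates the quadratic part of the cost stays diagonal, and the interaction acts on the single coordinate $\nu$. Moreover, the ordered nonnegative profiles are those for which $U$ is nondecreasing and $U\le\nu$, and these relations are preserved under maxima and minima. As a result the whole population can be treated like one quasilinear elliptic equation, and no exit time has to be computed. We have not found this structure in the MFG literature.

The tools that we combine with it are classical. They are the identities for the Hardy operator in \cite{BHS}, variational inequalities \cite{KS}, the Lewy--Stampacchia inequality \cite{LS}, truncation arguments as in \cite{BC,BGM}, and monotone iteration \cite{Am}.

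Strong equilibria under common noise are usually obtained from monotonicity \cite{CDL} or from an order preserving best reply \cite{Di}. Our games need have neither property (Remark \ref{rem}). For absorption and common noise with nondegenerate dynamics, weak equilibria are constructed in \cite{BuC}. Other constrained extended MFGs are studied in \cite{GM,CDV}.

Section 2 states the problems and the results. Section 3 treats the state constraint, and Section 4 the drop-out games.

\textbf{Notations and Conventions.}
Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a complete filtered probability space. The filtration $\mathbb F$ is that of the common noise and is otherwise arbitrary. We write $\LL$ for the square integrable progressively measurable processes on $[0,T]$, with $\ip uv=\E\int_0^Tu_tv_t\,dt$ and norm $\|\cdot\|$. The Hilbert space $\HH$ consists of the processes $z_t=z_0+\int_0^t\dot z_s\,ds$ with $z_0\in\R$ and $\dot z\in\LL$, with $\|z\|_\HH^2=z_0^2+\|\dot z\|^2$. Its subspace $\HH_0$ is defined by $z_0=z_T=0$.

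We have $\|z\|\le T\|\dot z\|$ if $z_0=0$, and $\|z\|\le\frac T\pi\|\dot z\|$ on $\HH_0$. For each constant $k$, $\dot z=0$ a.e.\ on $\{z=k\}$. If $\chi$ is Lipschitz and piecewise $C^1$, then $z\mapsto\chi(z)$ is continuous on $\HH$ and the chain rule holds. Relations between processes hold $\mathbb P\otimes dt$-a.e., and the arguments $(\omega,t)$ are often omitted. Integrals over players are Bochner integrals. The mean of a law $m$ is $\bar m$. The positive constants $C$ and $c_0$ may change from line to line, and depend only on $T$ and the constants $K,\delta$ below.

\section{Setting and Main results}

We begin with the $N$-player liquidation game with drop-out. A player with initial position $x\in\R$ chooses a path in
\[
\cD_x:=\big\{X\in\HH:\ X_0=x,\ X_T=0,\ X_t=0\text{ for all }t\ge\inf\{s:X_s=0\}\big\}.
\]
Given $x_1,\dots,x_N$, player $i$ minimizes over $X^i\in\cD_{x_i}$ the cost
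\[
\mathcal J^i=\E\int_0^T\Big[\frac12R_t|\dot X^i_t|^2+\frac12Q_t|X^i_t|^2-\kappa_tX^i_t\,\frac1N\sum_{j=1}^N\dot X^j_t\Big]dt .
\]
Here $R$ is the temporary impact, $Q$ the risk aversion and $\kappa$ the permanent impact. Nash equilibria are understood in the open-loop sense. With deterministic coefficients this is the game of \cite{FHH}. In the mean field version we allow a nonlinear impact $g$, the linear case being $g=-\kappa_t\mu$.

\medskip\noindent\textbf{Problem (D-MF)} Let $m$ be a law on $\R$ with finite second moment. Find $\mu,\nu\in\LL$ such that
\[
\left\{\begin{aligned}
&X^x\in\underset{X\in\cD_x}{\operatorname{argmin}}\ \E\int_0^T\Big[\frac12R_t\dot X_t^2+\frac12Q_tX_t^2+X_t\,g(t,\nu_t,\mu_t)\Big]dt\quad\text{for $m$-a.e. }x;\\
&\mu=\int\dot X^x\,m(dx),\qquad\nu=\int X^x\,m(dx).
\end{aligned}\right.
\]

We solve it through a state constrained game with more general dynamics and costs.

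\medskip\noindent\textbf{Problem (S-MF)} Let $L\in[0,\infty]$ and let $m$ be a law on $[0,\infty)$ with finite second moment. Find $\mu,\nu\in\LL$ such that
\[
\left\{\begin{aligned}
&\alpha^x\in\underset{\alpha\in\LL:\ X\ge0}{\operatorname{argmin}}\ \E\Big\{\int_0^T\Big[\frac12Q_tX_t^2+X_t\,g(t,\nu_t,\mu_t)+\frac12R_t\big(\alpha_t+h(t,\mu_t)\big)^2\Big]dt+\frac L2X_T^2\Big\};\\
&X_t=x+\int_0^t\big(A_sX_s+B_s\alpha_s+f(s,\nu_s)+b(s,\mu_s)\big)ds;\\
&\mu=\int\alpha^x\,m(dx),\qquad\nu=\int X^x\,m(dx).
\end{aligned}\right.
\]
Here $X^x$ is the state controlled by $\alpha^x$. For $L=\infty$ the terminal cost is replaced by the constraint $X_T=0$.

A solution $(\mu,\nu)$ of either problem is called an equilibrium. It is strong, that is, adapted to the common noise. The integrals against $m$ are the conditional expectations given that noise, for an independent initial position with law $m$.

Let $K,\delta>0$ be arbitrary. All coefficients are progressively measurable.

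\medskip\noindent\textbf{Assumption (H).}
\begin{itemize}
\item[(i)] $A,B,Q,R$ are bounded by $K$, and $Q\ge0$, $R\ge\delta$, $|B|\ge\delta$.
\item[(ii)] $f,b,h,g$ are $K$-Lipschitz in each of the variables $\nu,\mu$ and vanish at the origin.
\item[(iii)] For all $\mu,\mu'\in\R$,
\[
\big(\mu-\mu'+h(\mu)-h(\mu')\big)\big(\mu-\mu'+B^{-1}(b(\mu)-b(\mu'))\big)\ge\delta|\mu-\mu'|^2 .
\]
\item[(iv)] $\nu\mapsto Q\nu+g(\nu,\mu)$ is nondecreasing.
\end{itemize}

\noindent\textbf{Assumption (U).} One of the following holds.
\begin{itemize}
\item[(U1)] $g$ does not depend on $\mu$.
\item[(U2)] $f=0$, and $\nu\mapsto(Q-\delta)\nu+g(\nu,\mu)$ is nondecreasing.
\end{itemize}

\noindent\textbf{Assumption (D).} We have $\delta\le R\le K$ and $0\le Q\le K$. The function $g$ is $K$-Lipschitz in each variable, nondecreasing in $\nu$ and nonincreasing in $\mu$, and $g(0,0)=0$.

\medskip
For a law $m$, let $q$ be a nonincreasing function on $(0,1)$ whose law under Lebesgue measure is $m$, and put $\cW_m(r):=\int_0^r(q(s)-q(r))\,ds$. We write $m\preceq\tilde m$ if the mean of $m$ is at most that of $\tilde m$ and $\cW_m\le\cW_{\tilde m}$ a.e. The excess wealth curve of an equilibrium is $U(r):=\int_0^r(X^{q(s)}-X^{q(r)})\,ds$.

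\begin{Theorem}\label{thm:S}
Suppose that (H) holds.
\begin{itemize}
\item[(i)] Problem (S-MF) has an equilibrium. Every equilibrium satisfies $0\le\nu\le C\bar m$.
\item[(ii)] Under (U) the equilibrium is unique. Moreover, let $(m,L,g)$ and $(\tilde m,\tilde L,\tilde g)$ be two sets of data satisfying (H) and (U), the other coefficients being the same. If $m\preceq\tilde m$, $L\ge\tilde L$ and $g\ge\tilde g$, then
\[
\nu\le\tilde\nu\qquad\text{and}\qquad U(r)\le\tilde U(r)\quad\text{for a.e. }r.
\]
\item[(iii)] Under (U), as $L\uparrow\infty$ we have $\nu^L\downarrow\nu^\infty$ and $\int\|\alpha^{x,L}-\alpha^{x,\infty}\|^2\,m(dx)\to0$.
\item[(iv)] There are deterministic data satisfying (H), with $Q\ge\delta$ and $g$ independent of $\nu$, for which problem (S-MF) has a continuum of equilibria.
\end{itemize}
\end{Theorem}

By (ii), a population with the same mean and more dispersed positions, in the excess wealth order, holds at least as much in aggregate at every time, almost surely.

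\begin{Theorem}\label{thm:D}
Under (D), problem (D-MF) has exactly one equilibrium. If $\bar m\ge0$, then $\nu$ and the positions of all sellers are nonincreasing in time. The case $\bar m\le0$ is symmetric.
\end{Theorem}

\begin{Theorem}\label{thm:N}
Let $\delta\le R\le K$, let $0\le Q,\kappa\le K$, and let $N\ge2KT/\delta$. For all $x_1,\dots,x_N\in\R$, the $N$-player game has exactly one Nash equilibrium $(X^{N,i})_{i\le N}$. Let $(X^x)$ be the equilibrium paths of problem (D-MF) for $g=-\kappa\mu$ and $m=\frac1N\sum_j\delta_{x_j}$. Then
\[
\|\dot X^{N,i}-\dot X^{x_i}\|\le\frac CN\big(|x_i|+M\big),\qquad M^2:=\frac1N\sum_{j=1}^Nx_j^2 .
\]
\end{Theorem}

\begin{remark}\label{rem}
(a) The assumptions of \cite{HL} imply (H) and (U1), with $g=Q\,l(\nu)$ in the notation of that paper. It is argued there that equilibrium paths are nonnegative without any constraint. This can fail when the initial positions differ, as observed for the linear game in \cite[Section 2.1]{FGHP}. For $A=f=b=h=0$, $B=Q=R=1$, $l(\nu)=3\nu$ and $L=\infty$, the unconstrained equilibrium is
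\[
X^x_t=(x-\bar m)\frac{\sinh(T-t)}{\sinh T}+\bar m\,\frac{\sinh 2(T-t)}{\sinh 2T},
\]
which is negative at $T/2$ when $x/\bar m$ is small. The constraint therefore has to be imposed.

(b) Take $R=1$, $Q=0$ and $g=-K\mathbf 1_{[0,T/2]}(t)\mu$, so that (D) holds. If two mean paths differ by a deterministic $w\in\HH_0$, the Lasry--Lions expression equals $-\frac K2w_{T/2}^2$. For a tent function $w$ and $K>8/T$, it stays negative even after $\|\dot w\|^2$ is added. The best reply is not order preserving in general either: for $g=K\nu$ it reverses the order.
\end{remark}

\section{Solving problem (S-MF) via excess wealth coordinates}

In subsection 3.1 we write the equilibrium condition as a variational inequality and bound its solutions. In subsection 3.2 we change coordinates and derive the basic inequality. Theorem \ref{thm:S} is proved in subsection 3.3. Assumption (H) holds throughout.

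\subsection{A variational inequality}

Put $\Gamma_t=\exp\int_0^tA_s\,ds$ and replace $(X,\alpha,\nu,\mu)$ by $(X,B\alpha,\nu,B\mu)/\Gamma$. This gives a problem of the same form with $A=0$, $B=1$ and terminal weight $L\Gamma_T^2$. Its coefficients $Q,R,f,b,h,g$ are
\[
\Gamma^2Q,\quad\frac{\Gamma^2R}{B^2},\quad\frac{f(\Gamma\nu)}\Gamma,\quad\frac{b(\Gamma\mu/B)}\Gamma,\quad\frac B\Gamma h(\Gamma\mu/B),\quad\Gamma g(\Gamma\nu,\Gamma\mu/B).
\]
Each of (H), (U1), (U2) is preserved, with new constants, and so are the assertions of Theorem \ref{thm:S}. We therefore assume $A=0$ and $B=1$. Define
\[
\cE(z,\varphi):=\ip{R\dot z}{\dot\varphi}+\ip{Qz}\varphi+L\,\E[\Gamma_T^2z_T\varphi_T],\qquad
\cK_x:=\{z\in\HH:\ z\ge0,\ z_0=x\}.
\]
When $L=\infty$, terminal terms are omitted, here and below, and $z_T=0$ is added to the definition of $\cK_x$. Given $(\mu,\nu)$, player $x$ minimizes $\frac12\cE(X,X)+\ell(X)$ over $\cK_x$, where
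\begin{equation}\label{ell}
\ell(\varphi)=\ip{R\,(h(\mu)-f(\nu)-b(\mu))}{\dot\varphi}+\ip{g(\nu,\mu)}\varphi .
\end{equation}

\begin{lemma}\label{lem:br}
Let $\ell$ be any continuous linear functional on $\HH$. For each $x\ge0$, the functional $\frac12\cE(X,X)+\ell(X)$ has a unique minimizer $X^x$ in $\cK_x$, characterized by
\begin{equation}\label{vi1}
\cE(X^x,\varphi)+\ell(\varphi)\ge0\qquad\text{for all }\varphi\in\cK_x-X^x .
\end{equation}
The map $x\mapsto X^x\in\HH$ is continuous on $(0,\infty)$ and has linear growth. Moreover,
\begin{equation}\label{order}
0\le X^x-X^y\le x-y\qquad\text{for }0\le y\le x .
\end{equation}
\end{lemma}

\begin{proof}
Equip $\HH$ with the equivalent inner product $z_0\varphi_0+\cE(z,\varphi)$, and let $\zeta$ represent $-\ell$. Then $X^x$ is the projection of $\zeta$ on the nonempty closed convex set $\cK_x$. For $x>0$ we have $\cK_x=x\cK_1$, so $X^x=x\operatorname{Proj}_{\cK_1}(\zeta/x)$. This gives continuity and linear growth.

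Put $d=X^x-X^y$. We have $X^x+d^-\in\cK_x$ and $X^y-d^-\in\cK_y$. Adding the two inequalities \eqref{vi1} gives $\cE(d,d^-)\ge0$, hence $d^-=0$. For $\varphi=(d-(x-y))^+$ we have $X^x-\varphi\in\cK_x$ and $X^y+\varphi\in\cK_y$. Therefore $\delta\|\dot\varphi\|^2\le\cE(d,\varphi)\le0$, and $\varphi=0$.
\end{proof}

By (H)(ii) and (iii), the maps $\mu\mapsto\mu+b(\mu)$ and $\mu\mapsto\mu+h(\mu)$ are bi-Lipschitz bijections of $\R$. Let $\rho$ be the inverse of the first. In equilibrium $\dot\nu=\mu+b(\mu)+f(\nu)$, so $\mu=\rho(\dot\nu-f(\nu))$. For $v,p\in\R$ set
\[
a(v,p):=R\,(\mu+h(\mu)),\qquad c(v,p):=Qv+g(v,\mu),\qquad\text{where }\mu=\rho(p-f(v)).
\]
Both functions are Lipschitz and vanish at the origin. Let $\Delta$ denote the difference of values at two points $(v,p)$. By (H)(iii),
\begin{equation}\label{ellip}
\Delta a\,\Delta p\ge c_0|\Delta p|^2-C|\Delta v||\Delta p|,
\end{equation}
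and the last term is absent if $f=0$. Hence there is a constant $\Lambda>0$ such that
\begin{equation}\label{garding}
\Delta a\,\Delta p+\Delta c\,\Delta v+\Lambda|\Delta v|^2\ge c_0|\Delta p|^2 .
\end{equation}
Put
\[
\cN(\nu;\varphi):=\ip{a(\nu,\dot\nu)}{\dot\varphi}+\ip{c(\nu,\dot\nu)}\varphi+L\,\E[\Gamma_T^2\nu_T\varphi_T].
\]
When $\mu=\rho(\dot\nu-f(\nu))$, the functional \eqref{ell} equals $\cN(\nu;\cdot)-\cE(\nu,\cdot)$.

For $e\in\LL$, call $\nu\in\HH$ a \emph{solution with source $e$} if $\nu=\int X^x\,m(dx)$, where the $X^x$ are given by Lemma \ref{lem:br} with
\[
\ell=\cN(\nu;\cdot)-\cE(\nu,\cdot)+\ip e\cdot .
\]
The equilibria are exactly the solutions with source $0$, with $\mu=\rho(\dot\nu-f(\nu))$.

A \emph{profile} is an element $\bZ$ of $\mathbf H:=L^2((0,1);\HH)$, and its mean is $\bar\bZ=\int_0^1\bZ(r)\,dr$. Let $\bK$ be the nonempty closed convex set of profiles with $\bZ(r)\in\cK_{q(r)}$ for a.e.\ $r$. Define
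\[
\cA(\bX;\Phi):=\cN(\bar\bX;\bar\Phi)+\int_0^1\cE\big(\bX(r)-\bar\bX,\ \Phi(r)-\bar\Phi\big)\,dr .
\]
If $\nu$ is a solution with source $e$, then integrating \eqref{vi1} shows that its profile $\bX(r)=X^{q(r)}$ satisfies
\begin{equation}\label{vi}
\cA(\bX;\Phi)+\ip e{\bar\Phi}\ge0\qquad\text{for all }\Phi\in\bK-\bX .
\end{equation}
Conversely, let $\bX\in\bK$ satisfy \eqref{vi}, and form $\ell$ with $\nu=\bar\bX$. Both $\bX$ and $r\mapsto X^{q(r)}$ minimize the strictly convex functional $\int_0^1[\frac12\cE(\bZ,\bZ)+\ell(\bZ)]\,dr$ over $\bK$. They therefore coincide, and $\nu$ is a solution with source $e$.

\begin{lemma}\label{lem:bound}
Every solution with source $e\ge0$ satisfies $0\le\nu\le e^{2KT}\bar m$.
\end{lemma}

\begin{proof}
By \eqref{order}, $X^y\le X^x+y$ for all $x,y\ge0$. Integrating in $y$ gives $X^x\ge(\nu-\bar m)^+$. Let $\varphi\in\HH$ satisfy $0\le\varphi\le C(\nu-\bar m)^+$. A small multiple of $-\varphi$, viewed as a constant profile, is then admissible in \eqref{vi}. Hence $\cN(\nu;\varphi)\le0$.

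Write $f(\nu)=k\nu$ with $|k|\le K$. Since $|\mu|\le C|a(\nu,\dot\nu)|$, we can also write $g(\nu,\mu)-g(\nu,0)=\beta\,a(\nu,\dot\nu)$ with $|\beta|\le C$. By (H)(iv) and $\nu\ge0$, this gives $c\ge\beta a$ along $(\nu,\dot\nu)$. Set
\[
v_t=\nu_t\exp\Big(-\int_0^tk_s\,ds\Big),\qquad z=(v-e^{KT}\bar m)^+,\qquad\theta_t=\exp\Big(-\int_0^t\beta_s\,ds\Big).
\]
Then $\varphi=\theta z$ is of the above kind. Since $\dot v=(\mu+b(\mu))\exp(-\int_0^\cdot k_s\,ds)$, (H)(iii) gives $a\dot v\ge c_0\dot v^2$. Therefore
\[
a\dot\varphi+c\varphi\ge\theta a\dot z\ge c_0\dot z^2 .
\]
The terminal term of $\cN(\nu;\varphi)$ is nonnegative, so $\dot z=0$. As $z_0=0$, we get $z=0$.
\end{proof}

\subsection{Excess wealth coordinates}

For a profile $\bZ$, put $U_\bZ(r):=\int_0^r(\bZ(s)-\bZ(r))\,ds$.

\begin{lemma}\label{lem:hardy}
The map $\bZ\mapsto(\bar\bZ,U_\bZ)$ is unitary from $\mathbf H$ onto $\HH\times L^2((0,1),r^{-2}dr;\HH)$. Its inverse is given by
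\begin{equation}\label{inverse}
\bZ(r)=\bar\bZ-U_\bZ(r)+\int_r^1\big(U_\bZ(s)-U_\bZ(r)\big)\frac{ds}{s^2}.
\end{equation}
For every bounded bilinear form $\cB$ on $\HH$,
\begin{equation}\label{diag}
\int_0^1\cB\big(\bZ(r),\Phi(r)\big)\,dr=\cB(\bar\bZ,\bar\Phi)+\int_0^1\cB\big(U_\bZ(r),U_\Phi(r)\big)\frac{dr}{r^2}.
\end{equation}
\end{lemma}

\begin{proof}
On the scalar space $L^2(0,1)$ let $Hz(r)=\frac1r\int_0^rz(s)\,ds$, which is bounded by Hardy's inequality. Let $\Pi$ be the projection on the constants. The operators $H+H^*$ and $HH^*$ both have kernel $1/\max(r,s)$, and $H^*H$ has kernel $1/\max(r,s)-1$. Hence $J=H-I$ satisfies
\[
JJ^*=I,\qquad J^*J=I-\Pi .
\]
So $z\mapsto(\Pi z,Jz)$ is unitary onto $\R\times L^2(0,1)$, and $z=\Pi z+J^*Jz$. Since $U_z(r)=rJz(r)$ and $\int_r^1s^{-2}ds=\frac1r-1$, the last identity is \eqref{inverse}.

Now take the tensor product with the identity of $\HH$. The resulting unitary map commutes with the pointwise action of any bounded operator on $\HH$, which gives \eqref{diag}.
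\end{proof}

The next lemma is the main step. It shows that truncations made in the new coordinates respect the constraint of every player.

\begin{lemma}\label{lem:lattice}
Let $\bX,\tilde\bX$ be nonnegative profiles that are nonincreasing in $r$, with coordinates $(\nu,U)$ and $(\tilde\nu,\tilde U)$. Let $\chi$ be nondecreasing, $1$-Lipschitz and piecewise $C^1$, with $\chi(0)=0$. Let $\Phi$ be the profile with coordinates $\big(\chi(\nu-\tilde\nu),\chi(U-\tilde U)\big)$. Then
\[
\bX-\Phi\ge0\qquad\text{and}\qquad\tilde\bX+\Phi\ge0 .
\]
\end{lemma}

\begin{proof}
The profile $\Phi$ exists by Lemma \ref{lem:hardy}, because $\|\chi(z)\|_\HH\le\|z\|_\HH$. For $r<s$,
\[
U(s)-U(r)=r\big(\bX(r)-\bX(s)\big)+\int_r^s\big(\bX(u)-\bX(s)\big)\,du\ge0 .
\]
Also $0\le U(s)\le\int_0^s\bX(u)\,du\le\nu$. Thus $U(r)\le U(s)\le\nu$, and likewise $\tilde U(r)\le\tilde U(s)\le\tilde\nu$.

The two functions
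\[
(u,\tilde u)\mapsto u-\chi(u-\tilde u),\qquad(u,\tilde u)\mapsto\tilde u+\chi(u-\tilde u)
\]
are nondecreasing in each variable. Hence the coordinates of $\bX-\Phi$ and those of $\tilde\bX+\Phi$ satisfy the same chain of inequalities. By \eqref{inverse}, both profiles are nonnegative.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\nu$ and $\tilde\nu$ be solutions with sources $e$ and $\tilde e$, for the same coefficients and for data $m\preceq\tilde m$, $L\ge\tilde L$. Put $w=\nu-\tilde\nu$ and $W=U-\tilde U$. Let $\chi$ be nondecreasing, Lipschitz, piecewise $C^1$ and zero on $(-\infty,0]$. Then
\begin{equation}\label{key}
\begin{aligned}
&\E\int_0^T\big[\Delta a\,\chi'(w)\dot w+(\Delta c+e-\tilde e)\chi(w)\big]dt\\
&\qquad+\int_0^1\E\int_0^T\big[R\,\chi'(W)\dot W^2+QW\chi(W)\big]dt\,\frac{dr}{r^2}\le0,
\end{aligned}
\end{equation}
where $\Delta a=a(\nu,\dot\nu)-a(\tilde\nu,\dot{\tilde\nu})$ and $\Delta c$ is defined likewise. The second line is a sum of nonnegative terms.
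\end{lemma}

\begin{proof}
By scaling we may assume that $\chi$ is $1$-Lipschitz. The two profiles are nonincreasing in $r$ by \eqref{order}. Take $\Phi$ from Lemma \ref{lem:lattice}.

Since $m\preceq\tilde m$, we have $w_0\le0$ and $W_0\le0$, so $\Phi$ vanishes at time $0$. If $L=\infty$, then $w_T=-\tilde\nu_T\le0$ and $W_T=-\tilde U_T\le0$, so $\Phi$ also vanishes at time $T$. Thus $-\Phi$ is admissible in \eqref{vi} for $\bX$, and $\Phi$ is admissible for $\tilde\bX$. By \eqref{diag}, the first inequality reads
\[
\cN(\nu;\chi(w))+\ip e{\chi(w)}+\int_0^1\cE\big(U(r),\chi(W(r))\big)\frac{dr}{r^2}\le0 .
\]
The second says that the same expression, with $\tilde\nu,\tilde U,\tilde e,\tilde L$ in place of $\nu,U,e,L$, is nonnegative. Subtract the two.

If $L=\infty$, all terminal terms vanish. Otherwise they involve $(L\nu_T-\tilde L\tilde\nu_T)\chi(w_T)$ and $(LU_T-\tilde L\tilde U_T)\chi(W_T)$. These are nonnegative because $L\ge\tilde L$ and $\tilde\nu,\tilde U\ge0$. Dropping them gives \eqref{key}.
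\end{proof}

\subsection{Existence, comparison and taking the limit}

We use the following standard fact. A variational inequality on a nonempty closed convex subset of a Hilbert space, whose operator is Lipschitz and strongly monotone on that set, has a unique solution. The solution is Lipschitz in the right-hand side. Indeed, the projected step $z\mapsto\operatorname{Proj}(z-s\cA z)$ is a contraction for small $s>0$.

\begin{proof}[Proof of Theorem \ref{thm:S}]
\textbf{Step 1: existence.} Put $\cA_\Lambda(\bX;\Phi)=\cA(\bX;\Phi)+\Lambda\ip{\bar\bX}{\bar\Phi}$. This operator is Lipschitz on $\mathbf H$. Differences of elements of $\bK$ vanish at time $0$, so \eqref{garding} gives
\begin{equation}\label{strong}
\cA_\Lambda(\bX;\bX-\bY)-\cA_\Lambda(\bY;\bX-\bY)\ge c_0\|\bX-\bY\|_{\mathbf H}^2,\qquad\bX,\bY\in\bK .
\end{equation}
Hence for each $v\in\LL$ there is a unique $\bX\in\bK$ with
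\begin{equation}\label{resolvent}
\cA_\Lambda(\bX;\Phi)\ge\Lambda\ip v{\bar\Phi}\qquad\text{for all }\Phi\in\bK-\bX .
\end{equation}
Its mean $Sv:=\bar\bX$ is a solution with source $\Lambda(Sv-v)$, and $S:\LL\to\HH$ is Lipschitz.

The map $S$ preserves order. Indeed, let $v\le\tilde v$ and $z=(Sv-S\tilde v)^+$. Then \eqref{key} with $\chi(s)=s^+$, together with \eqref{garding}, gives $c_0\|\dot z\|^2\le\Lambda\ip{v-\tilde v}z\le0$. So $z=0$.

Let $\nu^0=0$ and $\nu^{n+1}=S\nu^n$. The state constraint gives $\nu^1\ge0$, so the sequence is nondecreasing. The sources $\Lambda(\nu^{n+1}-\nu^n)$ are therefore nonnegative, and Lemma \ref{lem:bound} bounds the sequence uniformly. It converges in $\LL$ to a fixed point of $S$, which is an equilibrium. Together with Lemma \ref{lem:bound}, this proves (i).

\textbf{Step 2: comparison.} Take any equilibria $\nu,\tilde\nu$ for the two sets of data. For the coefficient $\tilde g$, the process $\nu$ is a solution with source $e=(g-\tilde g)(\nu,\mu)\ge0$. By \eqref{key},
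\begin{equation}\label{key2}
\E\int_0^T\big[\Delta a\,\chi'(w)\dot w+\Delta c\,\chi(w)\big]dt\le0 .
\end{equation}

Suppose that (U1) holds. Then $\Delta c\ge0$ on $\{w>0\}$. Take $z=\chi(w)=\min(w^+,s)$ with $s>0$. By \eqref{ellip} and \eqref{key2}, $\|\dot z\|\le Cs\|\mathbf 1_{\{0<w<s\}}\|$. Hence
\[
\|\mathbf 1_{\{w\ge s\}}\|\le\frac{\|z\|}s\le C\|\mathbf 1_{\{0<w<s\}}\|\longrightarrow0\qquad\text{as }s\downarrow0,
\]
and so $w\le0$.

Suppose that (U2) holds. Then $\Delta a\,\dot w\ge c_0\dot w^2$, and $\Delta c\ge\delta w-C|\dot w|$ on $\{w>0\}$. By Lemma \ref{lem:bound}, $k^*:=\operatorname{ess\,sup}w$ is finite. Assume that $k^*>0$, and take $z=\chi(w)=(w-k)^+$ with $0<k<k^*$. By \eqref{key2}, Young's inequality and $z\le k^*-k$,
\[
c_0\|\dot z\|^2+\delta k\,\E\int_0^Tz\,dt\le C\ip{|\dot z|}z\le c_0\|\dot z\|^2+C(k^*-k)\,\E\int_0^Tz\,dt .
\]
For $k$ close to $k^*$ this forces $z=0$, contrary to the definition of $k^*$. So again $w\le0$.

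In both cases, \eqref{key} with $\chi(s)=s^+$ now shows that $W(r)^+$ is constant in time for a.e.\ $r$. It vanishes at time $0$, so $U\le\tilde U$. Taking equal data gives uniqueness. This proves (ii).

\textbf{Step 3: the limit $L\to\infty$.} By (ii), $\nu^L$ decreases to a limit $v\ge0$ in $\LL$. In this step $\cA_\Lambda$ denotes the operator without terminal terms. Let $\bY$ solve \eqref{resolvent} for this $v$ and $L=\infty$, and put $\Phi^L=\bX^L-\bY$. Test the inequality for $\bX^L$ with $-\Phi^L$ and use \eqref{strong}. This gives
\[
c_0\|\Phi^L\|_{\mathbf H}^2+L\int_0^1\E\big[\Gamma_T^2\,\bX^L_T(r)^2\big]dr\le\Lambda\ip{\nu^L}{\bar\Phi^L}-\cA_\Lambda(\bY;\Phi^L).
\]
So $\bX^L$ is bounded in $\mathbf H$ and its terminal values tend to zero. Every weak limit point thus belongs to the set $\bK$ for $L=\infty$. By \eqref{resolvent} for $\bY$, the upper limit of the right-hand side is at most zero. Hence $\bX^L\to\bY$ strongly. In particular $\bar\bY=v$, so $\bY$ is the equilibrium profile for $L=\infty$. The controls $\alpha^x=\dot X^x-f(\nu)-b(\rho(\dot\nu-f(\nu)))$ converge as well. This proves (iii).

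\textbf{Step 4: an example.} Let $T=\pi$, $L=\infty$, $R=1$, $Q=3$ and $b=h=0$. With $E_t=e^{5(\pi-t)}$, take
\[
f(\nu)=-4\nu,\qquad g(t,\mu)=-4\mu+(10E_t-5)\min(\mu^-,1),\qquad m=\tfrac12\big(\delta_0+\delta_{E_0-1}\big).
\]
Then (H) holds. For $s\in\R$ put
\[
X_t=E_t-1+s\,e^{-2t}\sin t,\qquad\nu=X/2,\qquad\mu=\dot\nu+4\nu .
\]
For every $s$ we have $\ddot X+4\dot X+5X=10E-5$. For small $|s|$ we also have
\[
X\ge0,\qquad\mu=-\tfrac12(E+4)+O(s)\le-1,\qquad\ddot X-3X=22E+3+O(s)>0 .
\]
On $\HH_0$, the functional \eqref{ell} is then
\[
\ell(\varphi)=\ip{g(\mu)-2\dot X}\varphi=\ip{10E-5-4\dot X-8X}\varphi=\ip{\ddot X-3X}\varphi .
\]
It follows that $\cE(X,\varphi)+\ell(\varphi)=0$ on $\HH_0$, and that $\ell\ge0$ on $\cK_0$. By \eqref{vi1}, the optimal paths from $E_0-1$ and from $0$ are $X$ and $0$. So $(\mu,\nu)$ is an equilibrium for every small $s$. This proves (iv).
\end{proof}

\section{Solving the drop-out games}

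In this section $A=f=b=h=0$, $B=1$, $L=\infty$, and (D) holds. We first reduce both drop-out games to a mean field game with $Q$ bounded away from zero. We then reduce a market with buyers to a market of sellers, to which Theorem \ref{thm:S} applies. The convergence rate is proved last.

\subsection{A change of unit}

Let $\cC_x=\cK_x$ for $x>0$, $\cC_x=-\cK_{-x}$ for $x<0$, and $\cC_0=\{0\}$. The set $\cD_x$ is a dense subset of $\cC_x$, because $(1-s)z_t+sx(1-t/T)$ defines an element of $\cD_x$ for $z\in\cC_x$ and $0<s<1$. So a path is optimal in $\cD_x$ if and only if it belongs to $\cD_x$ and is optimal in $\cC_x$.

Put $\varepsilon=0$ for problem (D-MF). For the $N$-player game put $\varepsilon=1/N$, $g=-\kappa\mu$ and $m=\frac1N\sum_j\delta_{x_j}$. In both cases $\varepsilon KT\le\delta/2$. On $\HH_0$, the quadratic part of a player's cost satisfies
\[
\tfrac12\cE(\varphi,\varphi)-\varepsilon\ip{\kappa\varphi}{\dot\varphi}\ge\Big(\frac\delta2-\frac{\varepsilon KT}\pi\Big)\|\dot\varphi\|^2\ge\frac\delta4\|\dot\varphi\|^2 .
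\]
The cost is thus strictly convex on $\cC_x$. In both games, the equilibria are therefore exactly the families $X^x\in\cD_x$, with mean $\nu=\int X^x\,m(dx)$, that satisfy
\begin{equation}\label{vid}
\cE(X^x,\varphi)-\varepsilon\ip{\kappa X^x}{\dot\varphi}+\ip{g(\nu,\dot\nu)}\varphi\ge0\qquad\text{for all }\varphi\in\cC_x-X^x .
\end{equation}
For given $\nu$ this inequality has at most one solution, so players with the same initial position use the same path.

\begin{lemma}\label{lem:unit}
There are adapted processes $\gamma,\theta$ and coefficients $R^\circ,Q^\circ,g^\circ$ with the following properties.
\begin{itemize}
\item[(i)] $\gamma_0=1$, $\frac14\le\gamma\le1$, $-C\le\dot\gamma\le0$, $c_0\le\theta\le1$ and $|\dot\theta|\le C$.
\item[(ii)] The new coefficients satisfy (D) with constants $K^\circ,\delta^\circ$ that depend only on $K,\delta,T$, and $Q^\circ\ge\delta^\circ$.
\item[(iii)] For $X^x=\gamma V^x$, $\nu=\gamma v$ and $\varphi=\theta\psi$ with $\psi\in\HH_0$, the left-hand side of \eqref{vid} equals $\cE^\circ(V^x,\psi)+\ip{g^\circ(v,\dot v)}\psi$.
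\end{itemize}
The family $(X^x)$ solves \eqref{vid} if and only if $(V^x)$ solves \eqref{vid} with the new coefficients and $\varepsilon=0$. The same holds with $\cK_x$ in place of $\cC_x$.
\end{lemma}

\begin{proof}
Define
\[
y_t=\frac\delta{2T}\Big(1+\frac tT\Big),\qquad R\dot\gamma=\varepsilon\kappa\gamma-y,\quad\gamma_0=1,\qquad\theta_t=\exp\Big(-\int_0^t\frac{y_s}{R_s\gamma_s}ds\Big).
\]
Since $\varepsilon\kappa\le y$, Gronwall's lemma gives $\gamma\le1$, and then $\dot\gamma\le0$. As long as $\gamma\ge0$ we have $\dot\gamma\ge-y/\delta$, and $\int_0^Ty_t\,dt=\frac34\delta$. Hence $\gamma\ge\frac14$, and (i) follows.

For $X=\gamma V$ we have $R\dot X-\varepsilon\kappa X=R\gamma\dot V-yV$. A pathwise integration by parts gives
\[
\ip{R\gamma\dot V-yV}{\dot\varphi}=\ip{R\gamma\dot V}{\dot\varphi}+\ip{y\dot V+\dot yV}\varphi=\ip{R\gamma\theta\dot V}{\dot\psi}+\ip{\theta\dot yV}\psi .
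\]
So (iii) holds with
\[
R^\circ=R\gamma\theta,\qquad Q^\circ=\theta(\dot y+Q\gamma),\qquad g^\circ(v,p)=\theta\,g(\gamma v,\ \gamma p+\dot\gamma v).
\]
Property (ii) follows from $\dot y=\delta/(2T^2)$, $\dot\gamma\le0$ and (D).

Finally, let $Z\in\cC_x$. For small $s>0$,
\[
X+s\theta(Z-V)=(\gamma-s\theta)V+s\theta Z\in\cC_x,
\]
and in the same way $V+s\theta^{-1}(Z-X)\in\cC_x$. So $\varphi=\theta\psi$ matches the feasible directions at $X$ with those at $V$. The argument is the same for $\cK_x$.
\end{proof}

Multiplication by $\gamma$ maps $\cD_x$ onto itself. Thus the $N$-player game is equivalent to an instance of problem (D-MF) with an atomic initial law.

\subsection{Reduction to a market of sellers}

\begin{lemma}\label{lem:mono}
Let $z\in\HH$ with $z\ge0$ and $z_T=0$. Let $\lambda$ be a positive process, bounded and bounded away from zero. If $\ip{\lambda\dot z}{\dot\varphi}\le0$ for all nonnegative $\varphi\in\HH_0$, then $z$ is nonincreasing.
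\end{lemma}

\begin{proof}
The process $\varphi_t=z_t-\min_{s\le t}z_s$ is nonnegative and belongs to $\HH_0$. We have $\dot\varphi=\dot z$ on $\{\varphi>0\}$ and $\dot\varphi=0$ on $\{\varphi=0\}$. Hence $\ip{\lambda\dot\varphi}{\dot\varphi}\le0$, and $\varphi=0$.
\end{proof}

Fix $G\in\LL$ and consider the cost $\frac12\cE(X,X)+\ip GX$. Let $X^x$ be its minimizer in $\cC_x$. Let $F^x$ be its minimizer subject only to $X_0=x$ and $X_T=0$. Then $F^x=x\Psi+F^0$, where $\Psi_0=1$, $\Psi_T=0$ and $\cE(\Psi,\cdot)=0$ on $\HH_0$. Testing with $\Psi^-$ gives $\Psi\ge0$, and then $\Psi$ is nonincreasing by Lemma \ref{lem:mono}. Put $P^x=X^x-F^x$.

\begin{lemma}\label{lem:single}
\begin{itemize}
\item[(i)] If $X$ is the minimizer in $\cC_x$, $x\in\R$, or in $\cK_x$, $x\ge0$, then
\[
\cE(X,\varphi)\le\E\int_0^T(G\varphi)^-dt\qquad\text{for all }\varphi\in\HH_0 .
\]
\item[(ii)] Let $G\ge0$ and $x\ge0$. Then $X^x$ is also the minimizer in $\cK_x$, is nonincreasing, and belongs to $\cD_x$. Moreover $0\le P^{x'}\le P^x$ for $x'\ge x$. If $G=0$ a.e.\ on $\{X^x=0\}$, then $P^x=0$.
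\item[(iii)] Let $G\ge0$. Then $F^0\le0$, and $P^x=0$ for $x<0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be the minimizer in $\cK_x$, and let $\varphi\in\HH_0$ be nonnegative. We claim that
\begin{equation}\label{LS}
-\ip G\varphi\le\cE(X,\varphi)\le-\ip{G\mathbf 1_{\{X>0\}}}\varphi .
\end{equation}
The first inequality is \eqref{vi1}. For the second, let $\psi=\min(\varphi,X/s)$ with $s>0$. Since $X-s\psi\in\cK_x$, we have $\cE(X,\psi)+\ip G\psi\le0$. Also $\dot X\dot\psi\ge\dot X\dot\varphi\,\mathbf 1_{\{X>s\varphi\}}$. Let $s\downarrow0$, using dominated convergence and $\dot X=0$ on $\{X=0\}$. This proves \eqref{LS}.

Applying \eqref{LS} to $\varphi^+$ and $\varphi^-$ gives (i) for $\cK_x$. The case $x<0$ follows by a change of sign, and the case of $\cC_0$ is trivial.

Now let $G\ge0$. The minimizer in $\cK_0$ is then $0=X^0$. By \eqref{LS} and Lemma \ref{lem:mono}, $X^x$ is nonincreasing for $x\ge0$, so it belongs to $\cD_x$. Next, $\cE(P^x,\varphi)=\cE(X^x,\varphi)+\ip G\varphi$ on $\HH_0$. By \eqref{LS}, for $\varphi\ge0$,
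\[
0\le\cE(P^x,\varphi)\le\ip{G\mathbf 1_{\{X^x=0\}}}\varphi .
\]
This gives the last assertion of (ii), and with $\varphi=(P^x)^-$ it gives $P^x\ge0$. For $x'\ge x$ let $\varphi=(P^{x'}-P^x)^+$. Then
\[
X^{x'}-\varphi=\min\big(X^{x'},\,X^x+(x'-x)\Psi\big)\ge0 .
\]
Hence $\cE(P^{x'},\varphi)\le0\le\cE(P^x,\varphi)$, and $\varphi=0$. This proves (ii).

Testing $\cE(F^0,\cdot)=-\ip G\cdot$ with $(F^0)^+$ gives $F^0\le0$. So $F^x\in\cC_x$ for $x<0$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:D}]
By Lemma \ref{lem:unit} we may assume $Q\ge\delta$, since multiplication by $\gamma$ preserves nonnegative nonincreasing paths. Then (H) and (U2) hold. Changing $x$ into $-x$ and $g(\nu,\mu)$ into $-g(-\nu,-\mu)$ preserves (D), so we may also assume $\bar m\ge0$.

\textbf{Step 1: the sign of an equilibrium.} Let $\nu$ be an equilibrium of (D-MF) for $m$, or of (S-MF) for some initial law, and put $G=g(\nu,\dot\nu)$. Integrating Lemma \ref{lem:single}(i) over the players gives
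\begin{equation}\label{agg}
\cE(\nu,\varphi)\le\E\int_0^T(G\varphi)^-dt,\qquad\varphi\in\HH_0 .
\end{equation}
The right-hand side is sublinear and continuous on $\LL$. By the Hahn--Banach and Riesz theorems, $\cE(\nu,\cdot)$ extends from $\HH_0$ to a functional $-\ip\zeta\cdot$ that obeys the same bound on all of $\LL$. This bound means that $-G^-\le\zeta\le G^+$, so $\zeta=\vartheta G$ with $0\le\vartheta\le1$.

By (D), $G=\sigma\nu-k\dot\nu$ for processes $\sigma,k$ with values in $[0,K]$. Put $\lambda_t=\exp\int_0^t\vartheta_sk_sR_s^{-1}ds$. Taking $\varphi=\lambda\psi$ in $\cE(\nu,\varphi)+\ip{\vartheta G}\varphi=0$ gives
\[
\ip{\lambda R\dot\nu}{\dot\psi}+\ip{\lambda(Q+\vartheta\sigma)\nu}\psi=0,\qquad\psi\in\HH_0 .
\]
The choice $\psi=\nu^-$ gives $\nu\ge0$. By Lemma \ref{lem:mono}, $\nu$ is nonincreasing. Hence $G\ge0$.

If $m$ is carried by $[0,\infty)$, put $m^*=m$. By Lemma \ref{lem:single}(ii), problems (D-MF) and (S-MF) then have the same equilibria, and Theorem \ref{thm:S} concludes. Assume from now on that $m((-\infty,0))>0$.

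\textbf{Step 2: pooling the buyers with the large sellers.} For $x^*\ge0$ put
\[
\varpi(x)=\min(x,x^*)\quad\text{for }x\ge0,\qquad\varpi(x)=x^*\quad\text{for }x<0 .
\]
As $x^*$ runs through $[0,\infty)$, the integral $\int\varpi\,dm$ increases strictly and continuously from $0$ to $\infty$. Fix $x^*$ such that it equals $\bar m$, and let $m^*$ be the image of $m$ under $\varpi$.

For any $G\ge0$, let $\hat\nu=\int X^x\,m(dx)$ and $\nu^*=\int X^x\,m^*(dx)$. The two laws have the same mean and $F^x$ is affine in $x$. Therefore $\nu^*-\hat\nu=\int(P^{\varpi(x)}-P^x)\,m(dx)$. By Lemma \ref{lem:single} and \eqref{order},
\begin{equation}\label{pool}
0\le\nu^*-\hat\nu\le P^{x^*},\qquad\nu^*\le X^{x^*}.
\end{equation}

\textbf{Step 3: equivalence.} Let $\nu$ be an equilibrium of (D-MF) for $m$, or of (S-MF) for $m^*$. By Step 1, $G=g(\nu,\dot\nu)\ge0$. We have $\nu=\hat\nu$ in the first case and $\nu=\nu^*$ in the second. In both cases $0\le\nu\le X^{x^*}$, by Step 1 and \eqref{pool}. On $\{X^{x^*}=0\}$ we thus have $\nu=0$, hence $\dot\nu=0$ and $G=0$ a.e. By Lemma \ref{lem:single}(ii), $P^{x^*}=0$, and so $\hat\nu=\nu^*=\nu$.

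It follows that every equilibrium of (D-MF) for $m$ is an equilibrium of (S-MF) for $m^*$. For the converse it remains to check that $X^x\in\cD_x$ for $x<0$. Since $F^{x^*}=X^{x^*}\ge0$ and $F^0\le0$,
\[
(x-x^*)\Psi\le X^x\le x\Psi .
\]
So $X^x$ vanishes exactly where $\Psi$ does. As $\Psi$ is nonnegative and nonincreasing, $X^x\in\cD_x$.

The two problems therefore have the same equilibria, and by Theorem \ref{thm:S} there is exactly one. The monotonicity of the paths follows from Step 1 and Lemma \ref{lem:single}(ii).
\end{proof}

\begin{remark}
Suppose that all players are sellers and may only sell, as in \cite{FHH2}. Then $G\ge0$ in any equilibrium. By Lemma \ref{lem:single}(ii), the equilibria are those of (D-MF). So Theorem \ref{thm:D} also solves that mean field game with random coefficients in one-sided markets. It does not cover the two-sided game of \cite{FHH2}.
\end{remark}

\subsection{The $N$-player game}

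\begin{proof}[Proof of Theorem \ref{thm:N}]
Existence and uniqueness follow from Lemma \ref{lem:unit} and Theorem \ref{thm:D}. For the estimate, let $\varepsilon=1/N$ and assume by symmetry that $\bar m\ge0$.

\textbf{Step 1: a common unit.} The law $m^*$ depends only on $m$, so it is the same for both games. Its second moment is at most $M^2$. Indeed, if there are buyers, the choice of $x^*$ gives $x^*m((-\infty,0))\le\int(x-x^*)^+dm$, and hence
\[
\int x^2\,dm^*\le\int\big[\min(x^+,x^*)^2+x^*(x-x^*)^+\big]dm\le M^2 .
\]

Let $\gamma,\theta,R^\circ,Q^\circ,g^\circ$ be given by Lemma \ref{lem:unit} for the mean field game, and let $\gamma^\varepsilon$ be the unit for the $N$-player game. Let $\bV$ and $\bV^\varepsilon$ be the equilibrium profiles of (S-MF) for $m^*$ and the two sets of transformed coefficients. By the proof of Theorem \ref{thm:D}, the mean positions in the two original games are $\nu=\gamma\bar\bV$ and $\nu^N=\gamma^\varepsilon\bar\bV^\varepsilon$.

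Put $\tilde\bV=\gamma^\varepsilon\bV^\varepsilon/\gamma$. By Lemma \ref{lem:unit}, applied once for each unit, $\tilde\bV$ solves the same inequality \eqref{vi} as $\bV$, with the additional term $\int_0^1\cB(\tilde\bV(r),\Phi(r))\,dr$, where
\[
\cB(z,\psi)=-\varepsilon\,\ip{\kappa\gamma z}{\theta\dot\psi+\dot\theta\psi}.
\]
Both profiles are nonnegative and nonincreasing in $r$. Denote their coordinates by $(v,U)$ and $(\tilde v,\tilde U)$. By \eqref{order}, Lemma \ref{lem:single}(ii) and $\gamma^\varepsilon/\gamma\le4$,
\begin{equation}\label{bounds}
0\le\tilde\bV(r)\le4q^*(r),\qquad0\le\tilde v\le4\bar m,\qquad0\le\tilde U(r)\le4\cW_{m^*}(r)\le4\bar m,
\end{equation}
where $q^*$ is the function $q$ of $m^*$. The same bounds hold for $\bV$.

\textbf{Step 2: the means.} Let $(w,W)=\pm(v-\tilde v,U-\tilde U)$, with either sign. Fix an integer $n\ge2+(K^\circ/\delta^\circ)^2$. Since $w$ and $W$ are bounded, we may use $\chi(s)=(s^+)^n$ in the proof of Lemma \ref{lem:key}. Put
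\[
I(z)=\frac{\delta^\circ}2\,\E\int_0^T(z^+)^{n-1}(\dot z^2+z^2)\,dt .
\]
On $\{w>0\}$, the integrand in the first line of \eqref{key} is at least
\[
w^{n-1}\big(n\delta^\circ\dot w^2+\delta^\circ w^2-K^\circ w|\dot w|\big)\ge\frac{\delta^\circ}2w^{n-1}(\dot w^2+w^2).
\]
The same lower bound holds for $W$ in the second line, because $R^\circ,Q^\circ\ge\delta^\circ$. We decompose the additional term by \eqref{diag} and obtain
\[
I(w)+\int_0^1I(W)\frac{dr}{r^2}\le|\cB(\tilde v,\chi(w))|+\int_0^1|\cB(\tilde U,\chi(W))|\frac{dr}{r^2}.
\]
The left-hand side is finite by Lemma \ref{lem:hardy} and \eqref{bounds}. By Young's inequality,
\[
|\cB(u,\chi(z))|\le C\varepsilon\,\E\int_0^T|u|(z^+)^{n-1}(|\dot z|+|z|)\,dt\le\frac12I(z)+C\,\E\int_0^T|\varepsilon u|^{n+1}dt .
\]
By Lemma \ref{lem:hardy}, $\int_0^1\cW_{m^*}^2\,r^{-2}dr$ is the variance of $m^*$, which is at most $M^2$. With \eqref{bounds} and $\bar m\le M$, this gives $I(w)\le C(\varepsilon M)^{n+1}$ for both signs. Hence $\|v-\tilde v\|\le C\varepsilon M$.

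Now test the inequalities for $\bV$ and $\tilde\bV$ against each other. By \eqref{strong} and \eqref{bounds},
\[
c_0\|\bV-\tilde\bV\|_{\mathbf H}^2\le\Lambda\|v-\tilde v\|^2+C\varepsilon M\|\bV-\tilde\bV\|_{\mathbf H}.
\]
Since $\nu^N-\nu=\gamma(\tilde v-v)$, we conclude that $\|\nu^N-\nu\|_\HH\le C\varepsilon M$.

\textbf{Step 3: the individual players.} We return to the original unit. We have $0\le\nu\le\bar m$. Inequality \eqref{agg} does not require $Q\ge\delta$, and with $\varphi_t=\nu_t-\bar m(1-t/T)$ it gives $\|\dot\nu\|\le C\bar m$. Comparing the cost of $X^x$ with that of the path $x(1-t/T)$ then gives $\|X^x\|\le C(|x|+\bar m)$.

Let $d=X^{N,i}-X^{x_i}$. Adding the inequalities \eqref{vid} for these two paths yields
\[
\frac\delta2\|\dot d\|^2\le\cE(d,d)-\varepsilon\ip{\kappa d}{\dot d}\le\varepsilon K\|X^{x_i}\|\,\|\dot d\|+K\|\dot\nu^N-\dot\nu\|\,\|d\| .
\]
Therefore $\|\dot d\|\le C\varepsilon(|x_i|+M)$.
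\end{proof}

\begin{thebibliography}{99}

\bibitem{Am} H. Amann, \emph{Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces}, SIAM Rev., 18 (1976).

\bibitem{AFKP} S. Ankirchner, A. Fromm, T. Kruse and A. Popier, \emph{Optimal position targeting via decoupling fields}, Ann. Appl. Probab., 30 (2020).

\bibitem{BC} P. B\'enilan and M. G. Crandall, \emph{Completely accretive operators}, in Semigroup Theory and Evolution Equations, Dekker, 1991.

\bibitem{BGM} L. Boccardo, T. Gallou\"et and F. Murat, \emph{Unicit\'e de la solution de certaines \'equations elliptiques non lin\'eaires}, C. R. Acad. Sci. Paris S\'er. I, 315 (1992).

\bibitem{BHS} A. Brown, P. R. Halmos and A. L. Shields, \emph{Ces\`aro operators}, Acta Sci. Math. (Szeged), 26 (1965).

\bibitem{BuC} M. Burzoni and L. Campi, \emph{Mean field games with absorption and common noise with a model of bank run}, Stochastic Process. Appl., 164 (2023).

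\bibitem{CDV} L. Campi, L. Di Persio and V. Vardanyan, \emph{Mean field games with terminal state constraints}, arXiv:2606.11493.

\bibitem{CL} P. Cardaliaguet and C.-A. Lehalle, \emph{Mean field game of controls and an application to trade crowding}, Math. Financ. Econ., 12 (2018).

\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, \emph{Mean field games with common noise}, Ann. Probab., 44 (2016).

\bibitem{Di} J. Dianetti, \emph{Strong solutions to submodular mean field games with common noise and related McKean--Vlasov FBSDEs}, arXiv:2212.12413.

\bibitem{FGHP} G. Fu, P. Graewe, U. Horst and A. Popier, \emph{A mean field game of optimal portfolio liquidation}, Math. Oper. Res., 46 (2021); section numbers refer to the July 2019 version of arXiv:1804.04911.

\bibitem{FHH} G. Fu, P. P. Hager and U. Horst, \emph{Mean-field liquidation games with market drop-out}, Math. Finance, 34 (2024); arXiv:2303.05783.

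\bibitem{FHH2} G. Fu, P. P. Hager and U. Horst, \emph{A mean-field game of market entry: portfolio liquidation with trading constraints}, arXiv:2403.10441.

\bibitem{GM} J. Graber and S. Mayorga, \emph{A note on mean field games of controls with state constraints: existence of mild solutions}, arXiv:2109.11655.

\bibitem{GHS} P. Graewe, U. Horst and R. Sircar, \emph{A maximum principle approach to a deterministic mean field game of control with absorption}, SIAM J. Control Optim., 60 (2022).

\bibitem{HL} T. Hua and P. Luo, \emph{Extended mean field games with terminal constraint via decoupling fields}, arXiv preprint, June 2025.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006).

\bibitem{KS} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.

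\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007).

\bibitem{LS} H. Lewy and G. Stampacchia, \emph{On the smoothness of superharmonics which solve a minimum problem}, J. Analyse Math., 23 (1970).

\bibitem{LMWZ} M. Li, C. Mou, Z. Wu and C. Zhou, \emph{Linear-quadratic mean field games of controls with non-monotone data}, arXiv:2206.01732.

\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.

\end{thebibliography}
\end{document}
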